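\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{braket}
\newcommand*{\Tr}{\operatorname{Tr}}
\newcommand*{\tr}{\operatorname{tr}}
\newcommand*{\ad}{\operatorname{ad}}
\newcommand*{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Extensively Non-Normal Local Hamiltonians Have No Thermal Eigenstates\\ at Finite Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
According to the Eigenstate Thermalization Hypothesis (ETH), a single eigenstate reproduces the local predictions of statistical mechanics. For non-Hermitian systems, random matrices and numerics give answers that depend on how expectation values are defined. We consider bounded finite-range spin Hamiltonians, in any dimension, for which $[H,H^\dagger]$ is extensive. With translation invariance this only means that $H$ is not normal. We prove that no eigenstate agrees locally with a maximum-entropy state at finite nonzero temperature, in the right, left, or biorthogonal convention. Under a further commutator condition, which we verify for the Ising chain in a complex field at every nonzero energy density, the left and right eigenvectors of an eigenvalue are exponentially close to orthogonal. For nearest-neighbor models with arbitrarily weak, fixed complex disorder in all couplings, we show that with high probability no left or right eigenvector is thermal at infinite temperature either.
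\end{abstract}

\maketitle

\textit{Introduction.}---An isolated many-body system can act as its own heat bath. The Eigenstate Thermalization Hypothesis (ETH) \cite{eth} traces this to a property of individual eigenstates: for simple observables,
\begin{align}
\label{ETH}
\bra{E_i}\mathcal O\ket{E_i}\approx f_{\mathcal O}(E_i)\approx\Tr(\rho_\beta\,\mathcal O),
\end{align}
where $\rho_\beta$ is the state of maximal entropy at energy $E_i$. The first relation says that only the energy matters. The second says that the result is the one predicted by statistical mechanics.

Dissipative systems are often described by non-Hermitian Hamiltonians \cite{review}, and there the status of \eqref{ETH} is disputed. Cipolloni and Kudler-Flam \cite{CK} found that biorthogonal expectation values fluctuate at order one, by calculation in the Ginibre ensemble and numerically in the Sachdev-Ye-Kitaev (SYK) model. They concluded that these systems do not thermalize. The mechanism is the near orthogonality of left and right eigenvectors \cite{overlaps}. Singha Roy \textit{et al.} \cite{SR} argued, with numerical support, that thermalization is recovered if only right eigenvectors are used. Much has since been learned about eigenvectors of non-Hermitian random matrices \cite{rmt}, and non-normality has been linked to skin effects in real space and in Fock space \cite{skin}. We know of no theorem that decides whether the eigenstates of a general interacting local Hamiltonian of this kind can be thermal.

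In this Letter, we prove that at finite nonzero temperature they cannot, provided the non-normality is extensive. No randomness or chaos is assumed. Every eigenstate obeys an inequality between two local observables, and the thermal states violate it. Our results compare the two ends of \eqref{ETH}. They do not say which of its two relations fails.

Consider $n$ qubits on a $d$-dimensional box or torus. An operator is $(\ell,J)$-\textit{local} if it equals $\sum_jA_j$, where $A_j$ acts within distance $\ell$ of site $j$ and $\|A_j\|\le J$. We say \textit{local} when these parameters are independent of $n$. Sums and commutators of local operators are local. Throughout, $H$ is $(\ell,J)$-local, and
\begin{align}
Q:=[H,H^\dagger],\qquad F:=[H,Q].
\end{align}
With $\tr=2^{-n}\Tr$, we call $H$ \textit{extensively non-normal} if
\begin{align}
\label{N}
\tr Q^2\ge\kappa n
\end{align}
for a fixed $\kappa>0$. For a translation-invariant interaction on large tori, $\tr Q^2/n$ is constant, so \eqref{N} just means $Q\neq0$.

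Let $\lambda$ be any eigenvalue, with unit vectors $H\ket R=\lambda\ket R$ and $\bra LH=\lambda\bra L$. The three conventions in use are
\begin{align}
\label{three}
\av A=\bra RA\ket R,\quad \bra LA\ket L,\quad\text{or}\quad\frac{\bra LA\ket R}{\braket{L|R}},
\end{align}
the last when $\braket{L|R}\ne0$. We denote the first two by $\av A_R$ and $\av A_L$. The state of maximal entropy at given complex energy is
\begin{align}
\rho_\beta=e^{-K_\beta}/Z_\beta,\qquad K_\beta=\beta H+\bar\beta H^\dagger,\quad\beta\in\mathbb C .
\end{align}
For real $\beta$ it is a Gibbs state of the Hermitian part of $H$. The constants $c,C>0$ below depend only on $d,\ell,J$ and the other fixed parameters of each statement. They never depend on $n$ or on the eigenstate.

\textbf{Theorem 1.} \textit{(a) Every eigenstate of a local $H$ satisfies, in each of the conventions \eqref{three},}
\begin{align}
\label{main}
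|\av F|^2\le Cn\,|\av Q|.
\end{align}
\textit{(b) Assume \eqref{N} and $M^{-1}\le|\beta|\le M$ for a fixed $M$. Then for every eigenstate, each convention, and every density matrix $\varrho$ with relative entropy $S(\varrho\|\rho_\beta)\le cn$,}
\begin{align}
\label{gap}
|\av Q-\Tr\varrho Q|+|\av F-\Tr\varrho F|\ge cn .
\end{align}
\textit{(c) Under the assumptions of (b), partition the lattice into cubes $B$ of side at least $C$. The entanglement entropies $S_B$ of any left or right eigenvector satisfy}
\begin{align}
\label{entropy}
\sum_BS_B\le\log Z_\beta+2\operatorname{Re}(\beta\lambda)-cn .
\end{align}

Part (b) covers every state whose free energy density is close to the equilibrium value, so phase coexistence and boundary conditions play no role. If $\beta$ is matched to the eigenvalue, $\Tr\rho_\beta H=\lambda$, the right side of \eqref{entropy} is $S(\rho_\beta)-cn$. The entanglement entropy density then falls strictly short of the thermodynamic one.

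Our second result establishes the mechanism of \cite{CK} for individual eigenvalues of deterministic Hamiltonians. A \textit{bracket} of length $k\ge2$ is an iterated commutator with $k$ entries, each equal to $H$ or $H^\dagger$. The numerical range of $A$ is the convex set $\{\bra\psi A\ket\psi:\|\psi\|=1\}$.

\textbf{Theorem 2.} \textit{Let $D$ be a linear combination, with fixed coefficients, of brackets of length at most $k$, and let $0<\delta\le1$. If $\lambda$ has distance at least $\delta n$ from the numerical range of $H+D$, then}
\begin{align}
\label{orth}
|\braket{L|R}|\le e^{-c\delta^{k+1}n},
\end{align}
\textit{and $|\av A_L-\av A_R|\ge c\delta^{k+1}n$ for some bracket $A$ of length at most $k$. Here $c$ is independent of $\delta$.}

The restriction $\beta\neq0$ in Theorem 1 is necessary. If $H$ is the sum of the same traceless non-normal matrix on every site, a product of singlets between distant sites is an eigenvector with maximally mixed local marginals. Weak disorder removes such exceptions.

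\textbf{Theorem 3.} \textit{On a box with $n\ge2$, let $H=\sum_bh_b$ be a sum over nearest-neighbor bonds with $h_b=h_b^0+\epsilon u_b$. The $h^0_b$ are arbitrary with $\|h_b^0\|\le J$, $\epsilon>0$ is fixed, and the $u_b$ are independent and uniform in the operator-norm unit ball of complex $4\times4$ matrices.}

\textit{(a) With probability at least $1-Ce^{-cn}$, every left and right eigenvector satisfies}
\begin{align}
\label{pol}
\sum_j\left(\av{\sigma^x_j}^2+\av{\sigma^z_j}^2\right)\ge cn,
\end{align}
\textit{and satisfies \eqref{entropy} for all $|\beta|\le M$, including $\beta=0$.}

\textit{(b) The spectrum is almost surely simple, and $\mathbb E\,2^{-n}\sum_i|\braket{L_i|R_i}|\le e^{-cn}$.}

\textit{Structure of eigenvectors.}---Put $P=H-\lambda$, which is local because $|\lambda|\le Jn$. Then $\av Q_R=\|P^\dagger R\|^2\ge0$, and the Cauchy-Schwarz inequality bounds $|\av F_R|^2$ by $\av Q_R$ times the variance of $Q$. That variance can be of order $n^2$, so this misses \eqref{main} by a factor of $n$.

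We use exponential weights instead. The positive operators $G$ with $\av G_R\le1$ and $\av{G^{-1}}_L\le1$ form a set that is closed under $G\mapsto e^{\bar vP^\dagger}Ge^{vP}$ and under operator geometric means. The second property is the convexity of Kempf and Ness \cite{KN}. We will show that these two operations generate a very large family of local weights. The role of $Q$ parallels that of H\"ormander's bracket in semiclassical analysis \cite{semi}, and Lemma 2 is modeled on Tumanov's wedge extension theorem \cite{Tumanov}.

We need the standard estimate \cite{KMS}
\begin{align}
\label{nested}
\|[X_l,\dots,[X_1,X_0]\dots]\|\le C^l\,l!\,n
\end{align}
for $(\ell',1)$-local $X_i$. It holds because a nested commutator of $i$ local terms overlaps at most $Ci$ terms of the next operator.

Fix $k$. Let $\mathfrak n$ be the complex Lie algebra of Lie polynomials in two symbols $p,p^\dagger$, with all terms of degree above $k$ set to zero. It carries the formal adjoint $\dagger$ and the Baker-Campbell-Hausdorff product $\circ$, defined by $e^{a\circ a'}=e^ae^{a'}$ modulo words longer than $k$. This product is a polynomial map. For $a\in\mathfrak n$, let $a(r)$ be the operator obtained by substituting $p=rP$ and $p^\dagger=rP^\dagger$.

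\textbf{Lemma 1.} \textit{If $a_1\circ\dots\circ a_N=0$, then $W(r)=e^{a_1(r)}\cdots e^{a_N(r)}$ satisfies $\|W(r)^{\pm1}\|\le e^{Cr^{k+1}n}$ for $0\le r\le r_0$. For fixed $k$ and $N$, the constants $C$ and $r_0>0$ are uniform over bounded sets of $a_i$.}

\textit{Proof.} For complex $|r|\le1$, the operator $X_i=a_i(r)$ is $(\ell',C|r|)$-local and its derivative $X_i'$ is $(\ell',C)$-local. We have
\begin{align*}
W'W^{-1}=\sum_i\int_0^1e^{\ad X_1}\cdots e^{\ad X_{i-1}}e^{s\ad X_i}X_i'\,ds .
\end{align*}
By \eqref{nested} and the multinomial theorem, the terms with $l$ commutators have total norm at most $Cn(CN|r|)^l$. Hence $\|W'W^{-1}\|\le Cn$ on a disk $|r|\le r_0$ independent of $n$. By assumption $W=1+O(r^{k+1})$, so $W'W^{-1}$ vanishes to order $k$ at zero. The Schwarz lemma gives $\|W'W^{-1}\|\le Cn|r|^k$, and integration bounds $\|W\|$. The inverse is a product of the same kind. $\square$

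Call $x=x^\dagger\in\mathfrak n$ \textit{admissible} if there are $C,r_0>0$ such that
\begin{align}
\label{adm}
\av{e^{x(r)}}_R\le e^{Cr^{k+1}n},\qquad\av{e^{-x(r)}}_L\le e^{Cr^{k+1}n}
\end{align}
for $0\le r\le r_0$, for all $n$, and for all eigenvectors of all $(\ell,J)$-local $H$. Clearly $0$ is admissible. We claim that if $x$ and $y$ are admissible, then so are
\begin{align}
T_vx&:=\bar vp^\dagger\circ x\circ vp, && v\in\mathbb C,\\
x\#_ty&:=\tfrac x2\circ tz\circ\tfrac x2, && 0\le t\le1,
\end{align}
where $z=(-\frac x2)\circ y\circ(-\frac x2)$. The constants are uniform when $x,y,v$ and the constants of $x,y$ stay bounded.

To see this, suppose $w'=a^\dagger\circ w\circ a$ with $w=w^\dagger$. Apply Lemma 1 to the positive operator
\begin{align*}
e^{-w'(r)/2}\,e^{a(r)^\dagger}e^{w(r)}e^{a(r)}\,e^{-w'(r)/2}.
\end{align*}
It shows that $e^{w'(r)}$ and $e^{a(r)^\dagger}e^{w(r)}e^{a(r)}$ agree as quadratic forms up to factors $e^{\pm Cr^{k+1}n}$, and so do their inverses. The claim for $T_v$ follows from $P\ket R=P^\dagger\ket L=0$. For $\#_t$, the function
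\begin{align*}
t\mapsto\log\av{e^{x(r)/2}e^{tz(r)}e^{x(r)/2}}_R
\end{align*}
is convex. It is at most $Cr^{k+1}n$ at $t=0$ and $t=1$, by the admissibility of $x$ and $y$, and hence on $[0,1]$. The same argument applies to the inverse operator in the state $L$.

\textbf{Lemma 2.} \textit{There is an open ball in the self-adjoint part of $\mathfrak n$ on which \eqref{adm} holds with uniform constants.}

\textit{Proof.} Let $\mathfrak m$ be the real span of the admissible elements, and choose an admissible basis $x_1,\dots,x_\nu$. The polynomial map
\begin{align*}
\Phi(t)=(\cdots((0\#_{t_1}x_1)\#_{t_2}x_2)\cdots)\#_{t_\nu}x_\nu
\end{align*}
sends $[0,1]^\nu$ to uniformly admissible elements. On the $i$th axis it equals $t_ix_i$. Its Jacobian as a map into $\mathfrak m$ is therefore nonzero at $0$, and so at some interior point of the cube. Thus $\Phi([0,1]^\nu)$ contains a ball of $\mathfrak m$.

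The polynomial map $T_v$ sends this ball into $\mathfrak m$, so $T_vx\in\mathfrak m$ for all $x\in\mathfrak m$ and all $v$. Extract the terms of first order in $(v,\bar v)$ and of order zero and one in $x$. This gives
\begin{align*}
vp+\bar vp^\dagger\in\mathfrak m,\qquad[x,vp-\bar vp^\dagger]\in\mathfrak m .
\end{align*}
Hence $\mathfrak m+i\mathfrak m$ contains $p,p^\dagger$ and is closed under commutation with them. It equals $\mathfrak n$, so $\mathfrak m$ is the whole self-adjoint part. $\square$

\textit{An inequality for all eigenstates.}---We prove Theorem 1(a). Take $k=3$ and write $q=[p,p^\dagger]$. For real $v$,
\begin{align}
T_v0=v(p+p^\dagger)-\frac{v^2}2q+\frac{v^3}{12}[p-p^\dagger,q].
\end{align}
In general $x\#_ty$ differs from $(1-t)x+ty$ by commutators with at least three entries from $\{x,y\}$. For $x=T_{-1}0$ and $y=T_20$ these vanish in $\mathfrak n$, because $[x,y]$ already has degree three. Therefore
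\begin{align}
\label{elt}
(T_{-1}0)\#_{1/3}(T_20)=-q+\tfrac16[p-p^\dagger,q]
\end{align}
is admissible. Since $[P-P^\dagger,Q]=F+F^\dagger$, Jensen's inequality and \eqref{adm} give
\begin{align*}
-r^2\av Q_R+\tfrac13r^3\operatorname{Re}\av F_R\le Cr^4n .
\end{align*}
Multiplying $H$ by a phase multiplies $F$ by that phase and changes neither $Q$ nor $R$. So
\begin{align}
\label{lin}
\tfrac r3|\av F_R|\le\av Q_R+Cr^2n,\qquad0<r\le r_0 .
\end{align}
As $0\le\av Q_R\le Cn$, we may take $r=c\sqrt{\av Q_R/n}$, or let $r\to0$ if $\av Q_R=0$. This gives \eqref{main}. For left eigenvectors, replace $H$ by $H^\dagger$, which sends $(Q,F)$ to $(-Q,F^\dagger)$. In the biorthogonal convention both sides of \eqref{main} vanish, because $\bra L[H,A]\ket R=0$ for every $A$.

\textit{Thermal states.}---We next show that thermal states violate \eqref{main}. For Hermitian $K$, let $\rho=e^{-K}/\Tr e^{-K}$, write $\av A_K=\Tr\rho A$, and define
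\begin{align*}
(Y,Y)_K=\int_0^1\Tr(\rho^sY\rho^{1-s}Y)\,ds .
\end{align*}

\textbf{Lemma 3.} \textit{If $K,Y$ are local and Hermitian, $\tr Y=0$, and $\tr Y^2\ge\kappa'n$, then $(Y,Y)_K\ge cn$.}

This is a form of the strong convexity of the log-partition function, which was studied in \cite{AAKS} and established with volume-independent constants in \cite{convex}. We claim no novelty for it, and give a proof for completeness. The use of Gaussian time averages and single-site commutators follows \cite{CAN}.

\textit{Proof.} First, the marginal of $\rho$ on a ball of fixed radius is at least $c$ times the identity. Indeed, Jensen's inequality in the eigenbasis of $K$ gives the energy-entropy bound \cite{BR}
\begin{align*}
\av{AA^\dagger}_K\ge\av{A^\dagger A}_K\exp\left(-\frac{\av{A^\dagger[K,A]}_K}{\av{A^\dagger A}_K}\right).
\end{align*}
Take $A=\ket\phi\bra\chi$ on the ball, where $\chi$ is a top eigenvector of the marginal and $\phi$ is any unit vector, and use $\|[K,A]\|\le C$.

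Expanding $Y$ in Pauli strings shows that $\sum_{j,\alpha}\tr|[Y,\sigma_j^\alpha]|^2\ge8\tr Y^2$. We can therefore choose one Pauli matrix $s_j$ per site so that $B_j=[Y,s_j]^\dagger$ satisfies $\sum_j\tr B_jB_j^\dagger\ge\kappa'n$. By the first step, $\sum_j\av{B_j[Y,s_j]}_K\ge cn$.

Write $O(t)=e^{itK}Oe^{-itK}$. For bounded $O,O'$ supported on balls of fixed radius at distance $\Delta$, the Lieb-Robinson bound \cite{LR} reads $\|[O(t),O']\|\le Ce^{C|t|-\Delta}$. Define
\begin{align*}
A_j(\zeta)=\frac1{\sqrt\pi\,\tau}\int e^{-(t-\zeta)^2/\tau^2}s_j(t)\,dt ,
\end{align*}
so that $\rho^{-1}A_j(0)\rho=A_j(-i)$. The Lieb-Robinson bound for $O=[K,s_j]$ gives $\|[Y,s_j(t)-s_j]\|\le C|t|e^{C|t|}$. Hence $\|[Y,A_j(0)-s_j]\|\le C\tau$ for $\tau\le1$.

Now set $V=\sum_jV_j$ with $V_j=A_j(-i)B_j-B_jA_j(0)$. By cyclicity of the trace,
\begin{align*}
\av{VO}_K=\sum_j\av{B_j[O,A_j(0)]}_K\quad\text{for every }O .
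\end{align*}
With $O=Y$ and a small fixed $\tau$, this gives $|\av{VY}_K|\ge cn$. With $O=V^\dagger$ it gives $\av{VV^\dagger}_K\le Cn$, because the Lieb-Robinson bound and the Gaussian weights imply $\|[V_i^\dagger,A_j(0)]\|\le Ce^{-\mathrm{dist}(i,j)}$. By Cauchy-Schwarz, $\av{Y^2}_K\ge cn$.

We finish as in \cite{FB}. Let $w_i$ be the eigenvalues of $\rho$ and $\mu_{ij}$ the logarithmic mean of $w_i,w_j$, so that $(Y,Y)_K=\sum\mu_{ij}|Y_{ij}|^2$. Sum the inequality $\frac12(w_i+w_j)\le\mu_{ij}+\frac12|w_i-w_j|$ against $|Y_{ij}|^2$ and apply Cauchy-Schwarz to get
\begin{align*}
\av{Y^2}_K\le(Y,Y)_K+\tfrac12\sqrt{(Y,Y)_K\,\av{[Y,[K,Y]]}_K}.
\end{align*}
The double commutator has norm at most $Cn$, so $(Y,Y)_K\ge cn$. $\square$

\textit{Diagonal ETH.}---We prove Theorem 1(b). Let $K'=i(\beta H-\bar\beta H^\dagger)$ and $G=\beta F+\bar\beta F^\dagger$. Then
\begin{align*}
i[K_\beta,K']=2|\beta|^2Q,\qquad-i[K',Q]=G .
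\end{align*}
For $O\in\{G,Q,-Q\}$, put $K=K_\beta+sO$ and $Y=i[K,K']$. Duhamel's formula reads $[\rho,K']=i\int_0^1\rho^tY\rho^{1-t}dt$. Together with $[\rho,K]=0$, it gives
\begin{align}
\av Y_K=0,\qquad\av{-i[K',Y]}_K=(Y,Y)_K .
\end{align}
The operator $Y$ differs from $2|\beta|^2Q$ by $s$ times a traceless local operator, whose square has normalized trace at most $Cn$. By \eqref{N}, Lemma 3 applies for $0\le s\le s_0$, and for small $s_0$ we obtain
\begin{align}
\label{gibbs}
|\av Q_K|\le Csn,\qquad\av G_K\ge c_1n .
\end{align}

Suppose $S(\varrho\|\rho_\beta)\le\eta^2n$ with $0<\eta\le s_0$. The relative entropy of $\varrho$ with respect to the Gibbs state of $K_\beta+\eta O$ is nonnegative, which gives
\begin{align*}
\Tr\varrho O\ge\frac1\eta\int_0^\eta\av O_{K_\beta+sO}\,ds-\eta n .
\end{align*}
By \eqref{gibbs}, $|\Tr\varrho Q|\le C\eta n$ and $\Tr\varrho G\ge(c_1-\eta)n$. If the left side of \eqref{gap} were below $\eta^2n$, then for small $\eta$ we would have $|\av F|\ge c_1n/(4M)$ and $|\av Q|\le C\eta n$. This contradicts \eqref{main} for a small fixed $\eta$, which proves (b) with $c=\eta^2$.

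For (c), let $\varrho$ be the tensor product of the eigenvector's marginals on cubes of side at least $m$. It reproduces the expectation values of $Q$, $F$ and $K_\beta$ up to $Cn/m$. For large $m$, part (b) therefore forces $S(\varrho\|\rho_\beta)>cn$. Since
\begin{align*}
S(\varrho\|\rho_\beta)=-\sum_BS_B+\Tr\varrho K_\beta+\log Z_\beta
\end{align*}
and $\av{K_\beta}=2\operatorname{Re}(\beta\lambda)$, we obtain \eqref{entropy}.

One might prefer another ordering in the thermal weight, such as $e^{-\beta H}e^{-\bar\beta H^\dagger}$. At high temperature, the first order in $\beta$ is already excluded. Assume \eqref{N}, and suppose that a right eigenvector satisfies
\begin{align}
\label{first}
|\av A_R+\tr(K_\beta A)|\le M|\beta|^2n
\end{align}
for all brackets $A$ of length at most four. We have $\tr K_\beta Q=0$, $\tr K_\beta F=-\bar\beta\tr Q^2$, and $|\tr K_\beta A|\le C|\beta|n$. With $k=4$, the element \eqref{elt} acquires only an extra term of degree four. So for $|\beta|\le1$, the error $Cr^2n$ in \eqref{lin} improves to $C(r^2|\beta|+r^3)n$. Taking $r=|\beta|^{2/3}$ gives $\kappa|\beta|^{5/3}\le C|\beta|^2$. Thus \eqref{first} is impossible for $0<|\beta|\le c$.

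\textit{Eigenvector overlaps.}---We prove Theorem 2. By convexity of the numerical range, there is a phase $u$ such that the Hermitian part $Y$ of $u(P+D)$ satisfies $Y\le-\delta n$. Write $Y=\sum_{i=1}^ky_i(1)$, where $y_i\in\mathfrak n$ is self-adjoint and homogeneous of degree $i$. Let $x_0$ be the center of the ball in Lemma 2. For a small fixed $\eta>0$ and all $r\le1$, the ball also contains $x_0-\eta\sum_ir^{k-i}y_i$. With $X=x_0(r)$ and $s=\eta r^k$, we get
\begin{align}
\label{two}
\av{e^{X-sY}}_R\le e^{Cr^{k+1}n},\qquad\av{e^{-X}}_L\le e^{Cr^{k+1}n}.
\end{align}

The operator $U(t)=e^{tX}e^{-t(X-sY)}$ solves $U'=s(e^{t\ad X}Y)U$. By \eqref{nested}, $\|e^{t\ad X}Y-Y\|\le Crn$ for $|t|\le1$ and small $r$. Hence $\|U(\frac12)\|\le e^{-s(\delta-Cr)n/2}$, and
\begin{align*}
|\braket{L|R}|&\le\|e^{-X/2}L\|\,\|U(\tfrac12)\|\,\|e^{(X-sY)/2}R\|\\
&\le\exp\left(-\tfrac12\eta\delta r^kn+Cr^{k+1}n\right).
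\end{align*}
The choice $r=c\delta$ gives \eqref{orth}. Jensen's inequality in \eqref{two} gives $\av X_L-\av X_R\ge\eta\delta r^kn-Cr^{k+1}n$. Since $P$ and $P^\dagger$ have zero expectation in both states, this difference comes from the brackets in $X$. This completes the proof.

As an example, take the Ising ring
\begin{align}
\label{ising}
H=\sum_j\left(\sigma^z_j\sigma^z_{j+1}+g\sigma^x_j+h\sigma^z_j\right),
\end{align}
with real $g\ne0$ and $\operatorname{Im}h\neq0$. For imaginary $h$ this is the Yang-Lee chain \cite{YL}. Here $Q$ is a nonzero multiple of $\sum_j\sigma_j^y$, so Theorem 1 applies.

Let $\mathfrak d$ be the span of all brackets, and $\mathfrak g$ the span of $\mathfrak d$, $H$ and $H^\dagger$. From $H-H^\dagger$ we get $\sum_j\sigma^z_j\in\mathfrak g$. Commutators with $Q$ then put all three total spin components in $\mathfrak d$. Define $A_0=-\sum_j\sigma_j^x$ and
\begin{align*}
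A_m=\sum_j\sigma^z_j\sigma^x_{j+1}\cdots\sigma^x_{j+m-1}\sigma^z_{j+m},\qquad m\ge1 .
\end{align*}
Then $H-A_1\in\mathfrak d$. For large $n$, Onsager's relation \cite{Onsager}
\begin{align*}
[[A_1,A_0],A_m]=8(A_{m+1}-A_{m-1})
\end{align*}
shows by induction that $A_m\in\mathfrak g$ and $A_1-A_{2i+1}\in\mathfrak d$, with coefficients independent of $n$. So for every $l$ there is a fixed $D\in\mathfrak d$ with $H+D=l^{-1}\sum_{i=0}^{l-1}A_{2i+1}$. The $l$ strings that start at a given site anticommute, so $\|H+D\|\le n/\sqrt l$. It follows that for each $\delta>0$ and large $n$, \textit{every} eigenvalue of \eqref{ising} with $|\lambda|\ge\delta n$ has $|\braket{L|R}|\le e^{-c(\delta)n}$.

\textit{Infinite temperature.}---We prove Theorem 3. The tool is conjugation by invertible single-site matrices, which generalizes the imaginary gauge transformation of \cite{HN}. It acts on each $h_b$ as a linear map of determinant one, and it acts on an eigenvector like a random field \cite{AW}. The spectrum is almost surely simple, because the discriminant is a polynomial in the couplings that is nonzero at $\sum_j3^j\sigma^z_j$.

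We start from an uncertainty relation. Number the sites and fix a state $\psi$. If every $\sigma^z$ is measured, let $v^z_j$ be the mean conditional variance of outcome $j$ given the \textit{earlier} outcomes. If every $\sigma^x$ is measured, let $v^x_j$ be the same quantity given the \textit{later} outcomes. Regard the two conditional means as operators $f$ and $f'$, which act on disjoint sets of sites. Then $v_j^z=1-\av{f^2}$ and $v_j^x=1-\av{f'^2}$. The two terms of $A=\sigma^z_jf+\sigma^x_jf'$ anticommute, so
\begin{align*}
\av A=\av{f^2}+\av{f'^2}=\av{A^2}\ge\av A^2 .
\end{align*}
Hence $v^z_j+v^x_j\ge1$.

Fix $\delta\le\frac12$. For $\alpha\in\{x,z\}$, call a state $\alpha$-\textit{bad} if $\sum_j\av{\sigma^\alpha_j}^2\le\delta^2n$ and at least half of the $v_j^\alpha$ are at least $\frac12$. A state that violates \eqref{pol} with $c=\delta^2$ is $x$-bad or $z$-bad.

For $t\in[0,1]^n$, let $g_t=\exp(\frac12\sum_jt_j\sigma_j^z)$ and $\varphi(t)=\log\|g_t\psi\|^2$. The gradient and Hessian of $\varphi$ are the mean and covariance of the $\sigma^z_j$ in the normalized state $g_t\psi$. In particular, $t\mapsto\nabla\varphi(t)+\delta t$ is injective. Its Jacobian is the product of the successive Schur complements of $\nabla^2\varphi+\delta$. The $j$th of these is the minimum of $a^T(\nabla^2\varphi+\delta)a$ over real $a$ with $a_j=1$ and $a_i=0$ for $i>j$, so it is at least $v_j^z+\delta$.

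On the set of $t$ for which $g_t\psi$ is $z$-bad, the Jacobian is thus at least $(\delta/2)^{n/2}$. The image of that set lies in a ball of radius $2\delta\sqrt n$, whose volume is at most $(C\delta)^n$. Therefore, for every $\psi$,
\begin{align}
\label{vol}
\mathrm{vol}\{t:g_t\psi\text{ is $z$-bad}\}\le(C\sqrt\delta)^n .
\end{align}

Let $\mathcal B$ be the set of couplings with simple spectrum and a $z$-bad right eigenvector. Let $\Omega_a$ be the set of couplings with all $\|h_b\|\le a$. Conjugation by $g_t$ preserves volume, changes each $\|h_b\|$ by a factor of at most $e^2$, and sends $R_i$ to $g_tR_i$. Averaging over $t$ and applying \eqref{vol} to each of the $2^n$ eigenvectors gives
\begin{align*}
\mathrm{vol}(\mathcal B\cap\Omega_{J+\epsilon})\le2^n(C\sqrt\delta)^n\,\mathrm{vol}(\Omega_{e^2(J+\epsilon)}).
\end{align*}
There are at most $dn$ bonds, so dividing by $\mathrm{vol}(\Omega_\epsilon)$ gives $\mathbb P(\mathcal B)\le(C\sqrt\delta)^n\le e^{-n}$ for small $\delta$. The same argument applies with $\sigma^x$ and the reversed order, and with $H^\dagger$. This proves \eqref{pol}.

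Subadditivity of entropy and Pinsker's inequality now give $\sum_BS_B\le n\log2-cn$. Since $\|K_\beta\|\le C|\beta|n$, this implies \eqref{entropy} for $|\beta|$ below a small constant. For the remaining $\beta$ we use Theorem 1(c), and need only check \eqref{N}. We have $\tr Q^2\ge\sum_j(\tr Q\sigma_j^z)^2$, and $\tr Q\sigma^z_j=\tr H^\dagger[\sigma_j^z,H]$ is a nonzero quadratic form in the bonds at $j$. Its square is bounded, and by compactness in the $h_b^0$ its mean is at least $c$. These variables are independent on the larger sublattice $\Lambda'$ of the bipartite box. Hoeffding's inequality gives \eqref{N} with probability at least $1-e^{-cn}$, which completes (a).

For (b) and $j\in\Lambda'$, let $g_j=\exp(s\,\omega_j\cdot\vec\sigma_j)$ with $\omega_j$ uniform on the unit sphere. Draw the bonds at $j$ with $\epsilon/2$ in place of $\epsilon$, and conjugate them by $g_j$. For a small fixed $s>0$, the resulting law is supported in the original balls, with density at most $2^{64d}$ times the original one. The original law is thus a mixture that contains this law with weight $w=2^{-64d}$.

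Consequently $H$ has the law of $gH'g^{-1}$ with $g=\prod_{j\in I}g_j$. Here each site of $\Lambda'$ belongs to $I$ independently with probability $w$, and the $\omega_j$ are independent of $(I,H')$. For a unit vector $\psi$, we have $\|g_j^{\pm1}\psi\|^2=\cosh2s\pm\omega_j\cdot\av{\vec\sigma_j}\sinh2s$. Since $|\av{\vec\sigma_j}|\le1$, convexity gives
\begin{align*}
\mathbb E\|g_j^{\pm1}\psi\|^{-2}\le\theta:=\frac{2s}{\sinh2s}<1 .
\end{align*}
Applying this one site at a time gives $\mathbb E_\omega\|g^{\pm1}\psi\|^{-2}\le\theta^{|I|}$. If $R_i',L_i'$ are unit eigenvectors of $H'$, then $|\braket{L_i|R_i}|\le\|gR_i'\|^{-1}\|g^{-1}L_i'\|^{-1}$. By Cauchy-Schwarz, its mean is at most $\mathbb E\,\theta^{|I|}\le(1-w+w\theta)^{n/2}$. This proves (b).

\textit{Discussion.}---We have shown that locality and extensive non-normality are incompatible with thermal eigenstates at finite nonzero temperature. In that regime, (1) every eigenstate differs from equilibrium in one of two explicit local observables, whichever convention is used, and (2) left and right eigenvectors have an extensive entropy deficit. In addition, (3) the left and right eigenvectors of an eigenvalue are exponentially close to orthogonal under the condition of Theorem 2. In the weakly disordered models of Theorem 3, (2) extends to infinite temperature with high probability, and (3) holds for all but an exponentially small expected fraction of the spectrum.

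These statements also bear on dynamics. When one simple eigenvalue has the largest imaginary part, the normalized evolution of a generic initial state converges to its right eigenvector. Theorems 1 and 3 then apply to the steady state.

Several questions remain open. Right-eigenvector expectation values may still follow a smooth function of the eigenvalue, as proposed in \cite{SR}, but under our assumptions it cannot be the equilibrium one. We have not excluded a description of biorthogonal values by the non-positive weight $e^{-\beta H}$, which is natural when $H$ is similar to a Hermitian Hamiltonian. Finally, the SYK model is not local in our sense, and we have not addressed the order-one fluctuations observed there in \cite{CK}.

\end{document}
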